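\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pperp}{\perp\!\!\!\perp}
\newcommand{\bulk}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\title{Constant coefficient differential operator Dirac structures\\ on arbitrary spatial domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

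\begin{document}
\maketitle

\begin{abstract}
A formally skew-adjoint relation between flows and efforts, given by a pair of constant coefficient differential operators, is known to define a Dirac structure with boundary variables on an interval if its symbol has full rank at every complex point. We extend this result to pairs of any order on any open subset of $\R^d$, and show that maximal \emph{generic} rank is necessary and sufficient. Rank maximality at every complex point is then equivalent to a further property: on every domain, all smooth solutions occur in the Dirac structure. On bounded domains the $L^2$ closure of the structure always has boundary flows and efforts, which may be nonlocal. On a half-plane we determine when pointwise boundary variables exist. A conjecture of van der Schaft and Maschke on effort constraints is disproved and, under their rank assumption, replaced by an exact criterion. The construction also applies to Lagrangian subspaces.
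\end{abstract}

\section{Introduction}

In a port-Hamiltonian model the exchange of power is described by a Dirac structure. For a distributed parameter system this structure has to account for the power that crosses the boundary of the spatial domain. Boundary variables for this purpose were obtained from Stokes' theorem by \citet{JGP}, and for skew-adjoint operators of any order on an interval by \citet{LZM}. \citet{SM} treated implicit relations $F(\frac{d}{dz})f+E(\frac{d}{dz})e=0$ between flows and efforts with $m$ components. Their main result gives a Dirac structure on an interval if the relation is formally skew-adjoint and $[F(s)\ E(s)]$ has rank $m$ for all $s\in\C$. They suggest an extension to higher dimensions for polynomials in the exterior derivative, and they conjecture that every such relation can be rewritten by means of a skew-adjoint operator and effort constraints.

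The theory on an interval was continued by \citet{MS23} and \citet{GPPS}. In several space variables, boundary variables have been constructed for first-order operators in block form on Lipschitz domains \citep{Skrepek} and for a class of higher-order operators from elasticity \citep{Ponce}. In the frameworks of \citet{BHM} and \citet{BHLM}, boundary operators satisfying a Green formula are among the hypotheses, and are supplied example by example. Representations of port-Hamiltonian systems with a given Dirac structure on a Hilbert space are studied by \citet{FR}. To our knowledge, no construction for general pairs in several variables has been given. One difficulty is that the rank condition at all complex points fails already for Kirchhoff's laws $\operatorname{div}f=0$, $\operatorname{curl}e=0$. Another is that boundary variables paired by a constant invertible matrix need not exist, even on a half-plane.

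The main result of this paper, Proposition~\ref{prop:main}, covers formally skew-adjoint pairs with constant coefficients, of any order and not necessarily square, on any open subset of $\R^d$. It constructs a canonical space of boundary variables, and shows that a Dirac structure results if and only if the generic rank is $m$. The structure consists of those solutions whose boundary data are generated by a latent variable. We prove that these are all smooth solutions, on every domain, exactly when the rank is $m$ at every complex point (Proposition~\ref{prop:all}). The theorem of \citet{SM} is the case of an interval in these two statements. We then obtain boundary flows and efforts in $L^2$ on every bounded domain, examine pointwise boundary variables on half-spaces, and settle the conjecture on effort constraints.

Several of the tools come from earlier work. The polynomial calculus is that of \citet{WT}, in the multivariable form of \citet{PW}, who expressed the flux of a lossless system through latent variables. Measuring boundary data by extending a solution by zero is classical in the theory of differential complexes \citep{AHLM}. It is also closely related to the state maps of \citet{SR}. The splitting in Section~\ref{sec:L2} is von Neumann's decomposition into deficiency spaces; see \citet{KZSB} for the link between extension theory and Dirac structures. What has to be proved there is that the two deficiency indices agree.

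\section{Recall of polynomial matrix calculus in several variables}\label{sec:pol}

Polynomial matrices in $s=(s_1,\dots,s_d)$ have real coefficients. We write $\partial=(\partial_1,\dots,\partial_d)$ and $P^*(s)=P(-s)^\top$, so that $P^*(\partial)$ is the formal adjoint of $P(\partial)$. The \emph{generic rank} of $P$ is its rank over the field $\R(s)$. It bounds $\rank P(s)$ for all $s\in\C^d$, and it equals $\rank P(i\xi)$ for almost all $\xi\in\R^d$. A \emph{test function} is a smooth function on $\R^d$ with compact support. Open sets are nonempty, and a \emph{domain} is a connected open set.

Let $\Phi(\zeta,\eta)=\Phi(\eta,\zeta)^\top$ be a polynomial matrix in $2d$ variables with $\Phi(-s,s)=0$. Put $\tau=(\zeta+\eta)/2$ and
\[
\Pi_j(\zeta,\eta)=\frac12\int_0^1\Big(\frac{\partial\Phi}{\partial\zeta_j}+\frac{\partial\Phi}{\partial\eta_j}\Big)(\zeta-t\tau,\eta-t\tau)\,dt .
\]
Since $\Phi(\zeta-\tau,\eta-\tau)=0$, the fundamental theorem of calculus gives
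\begin{equation}\label{fac}
\Phi(\zeta,\eta)=\sum_{j=1}^d(\zeta_j+\eta_j)\Pi_j(\zeta,\eta),\qquad
\Pi_j(\zeta,\eta)=Z(\zeta)^\top\Sigma_jZ(\eta).
\end{equation}
Here one may take for $Z$ a column of monomial blocks $s^\kappa I$, and for $\Sigma_j=\Sigma_j^\top$ the coefficient matrix of $\Pi_j$. Multiplication by $\zeta_j+\eta_j$ corresponds to applying $\partial_j$ to the associated bilinear differential expression. For $d=1$ the factorization can be chosen \emph{minimal}: $\Sigma=\Sigma_1$ is invertible and the coefficient matrix of $Z$ has full row rank.

We use three further known facts. None of them is needed for Proposition~\ref{prop:main}.
\begin{itemize}
\item[(F1)] If $\rank P(s)$ is constant on $\C^d$, then $PXP=P$ for some polynomial matrix $X$. Indeed, the cokernel of $P$ over $\C[s]$ is locally free, hence projective. So the image of $P$ is a projective direct summand, and the map onto it splits. This gives a complex $X$, whose real part will do.
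\item[(F2)] Suppose that the rows of $P'$ generate the module of polynomial rows $r$ with $rP=0$. Then every smooth solution of $P'(\partial)w=0$ on $\R^d$ has the form $P(\partial)\ell$ with $\ell$ smooth. This is the theorem of Ehrenpreis, Malgrange and Palamodov \citep[Section 7.6]{Hormander}.
\item[(F3)] Let $H=H^*$ be a polynomial matrix in one variable with $\det H\not\equiv0$, and suppose that $H(i\xi)$ has the same inertia for almost all real $\xi$. Then $H=Y^*\Sigma Y$ with $Y$ square and polynomial, and with $\Sigma$ constant, symmetric and invertible \citep{Yakubovich,RR}.
\end{itemize}

\section{Differential operator Dirac structures over $\R^d$}\label{sec:whole}

Let $F,E$ be $p\times m$ polynomial matrices. Writing $w=(f,e)$ and $R=[F\ E]$, we consider
\begin{equation}\label{eq}
R(\partial)w=F(\partial)f+E(\partial)e=0 .
\end{equation}
For an open set $\Omega\subset\R^d$, the power pairing on $L^2(\Omega,\R^{2m})$ is
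\[
\bulk{w_1}{w_2}_\Omega=\int_\Omega w_1^\top Qw_2\,dz,\qquad
Q=\begin{bmatrix}0&I_m\\ I_m&0\end{bmatrix}.
\]
A subspace $\cD$ of a space with a nondegenerate symmetric form is a \emph{Dirac structure} if it equals its orthogonal companion $\cD^{\pperp}$. Define
\[
M=Q^{-1}R^*=\begin{bmatrix}E^*\\ F^*\end{bmatrix},
\]
and let $1_\Omega w$ denote the extension of $w|_\Omega$ by zero. By the definition of distributional derivatives,
\begin{equation}\label{key}
\bulk{w}{M(\partial)\ell}_\Omega=\big(R(\partial)(1_\Omega w)\big)(\ell)
\end{equation}
for all $w\in L^2(\Omega,\R^{2m})$ and all $\R^p$-valued test functions $\ell$.

The pair is \emph{formally skew-adjoint} if
\begin{equation}\label{skew}
RM=FE^*+EF^*=0 .
\end{equation}
Then every $M(\partial)\ell$ solves \eqref{eq}, and $\ell$ is called a \emph{latent variable}.\footnote{In \citet{SM} the latent variable representation is printed with the blocks $F^\top(\frac{d}{dz})$, $E^\top(\frac{d}{dz})$. For it to solve \eqref{eq}, the blocks have to be exchanged and $\frac{d}{dz}$ replaced by $-\frac{d}{dz}$. We read their result with this adjustment.} The matrices $R$ and $M$ have the same generic rank, which by \eqref{skew} is at most $m$. We will distinguish between the conditions
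\begin{align}
&\text{the generic rank of $R$ is $m$},\label{gen}\\
&\rank R(s)=m\quad\text{for all }s\in\C^d.\label{full}
\end{align}

Assume \eqref{skew} and \eqref{gen}. Counting dimensions gives $\ker R(i\xi)=\im M(i\xi)$ for almost all $\xi\in\R^d$. For $v\in\ker R(i\xi)$ and $a\in\C^p$ we have $\bar v^\top QM(i\xi)a=\overline{R(i\xi)v}^{\,\top}a=0$. Thus the Hermitian form of $Q$ vanishes on $\ker R(i\xi)$ for almost all $\xi$. The Fourier transform of an $L^2$ solution takes its values in these kernels, so Plancherel's theorem yields
\begin{equation}\label{iso}
\bulk{u_1}{u_2}_{\R^d}=0\quad\text{for all distributional solutions }u_1,u_2\in L^2(\R^d,\R^{2m})\text{ of \eqref{eq}}.
\end{equation}

Assume instead that the generic rank is less than $m$. The kernels of $R(s)$ and $R(-s)$ over $\R(s)$ then have dimension greater than $m$, so they cannot be orthogonal with respect to $Q$. Clearing denominators, we find polynomial columns $n_1,n_2$ with $Rn_j=0$ and $q:=n_1^*Qn_2\neq0$. Take a nonzero test function $\varphi_2$ supported in $\Omega$, and put $\varphi_1=q(\partial)\varphi_2\ne0$. Then $u_j=n_j(\partial)\varphi_j$ are solutions with compact support in $\Omega$, and
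\begin{equation}\label{noniso}
\bulk{u_1}{u_2}_\Omega=\int\varphi_1^2\,dz\neq0 .
\end{equation}

Now let $F,E$ be arbitrary, and let $\cS$ be the set of test functions that solve \eqref{eq}. If \eqref{skew} holds, then $\cS$ contains every $M(\partial)\ell$, and \eqref{key} gives $\cS^{\pperp}\subset\cS$. Conversely, \eqref{key} shows that $M(\partial)\ell\in\cS^{\pperp}$, so that $\cS^{\pperp}\subset\cS$ implies \eqref{skew}. Together with \eqref{iso} and \eqref{noniso} this proves the following.

\begin{proposition}\label{prop:whole}
The set $\cS$ is a Dirac structure in the space of test functions if and only if \eqref{skew} and \eqref{gen} hold.
\end{proposition}

For an algebraic treatment of maximal isotropy in one variable, see \citet{CDK}.

\section{Differential operator Dirac structures over an arbitrary open set}\label{sec:main}

Throughout this section we assume \eqref{skew}. Let $\Omega\subset\R^d$ be open, and let $\cC_\Omega$ be the space of restrictions to $\Omega$ of $\R^{2m}$-valued test functions. A \emph{smooth solution on $\Omega$} is an element of $\cC_\Omega$ that satisfies \eqref{eq} in $\Omega$.

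To a test function $\ell$ we attach the \emph{boundary variable}
\[
b_\ell=R(\partial)\big(1_\Omega M(\partial)\ell\big),
\]
and we denote the space of all $b_\ell$ by $\cB_\Omega$. By \eqref{skew}, the distribution $b_\ell$ is supported in $\partial\Omega$, and it depends only on the values of $\ell$ near $\partial\Omega$. Define
\begin{equation}\label{bform}
\langle b_{\ell_1},b_{\ell_2}\rangle_\partial:=b_{\ell_1}(\ell_2)
=\bulk{M(\partial)\ell_1}{M(\partial)\ell_2}_\Omega=b_{\ell_2}(\ell_1),
\end{equation}
where the equalities follow from \eqref{key}. They show that the form is symmetric and independent of the choice of $\ell_1$ and $\ell_2$. It is nondegenerate, because a distribution that annihilates all test functions is zero. Hence $\cC_\Omega\times\cB_\Omega$ carries the nondegenerate symmetric form
\begin{equation}\label{total}
\bulk{w_1}{w_2}_\Omega-\langle b_1,b_2\rangle_\partial .
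\end{equation}
The candidate for a Dirac structure is
\begin{equation}\label{D}
\cD_\Omega=\{(w,b)\in\cC_\Omega\times\cB_\Omega\mid R(\partial)(1_\Omega w)=b\}.
\end{equation}
The single equation in \eqref{D} expresses both the relation \eqref{eq} in $\Omega$ and the definition of $b$ on $\partial\Omega$. We call $w$ \emph{admissible} if $(w,b)\in\cD_\Omega$ for some $b$. By linearity,
\begin{equation}\label{dec}
(w,b_\ell)\in\cD_\Omega\iff w=M(\partial)\ell+u\ \text{ with }u\in\cC_\Omega,\ R(\partial)(1_\Omega u)=0 .
\end{equation}

Let $\cD_0\subset\cD_\Omega$ consist of the pairs $(M(\partial)\ell,b_\ell)$. By \eqref{key} and \eqref{bform}, the value of \eqref{total} on an arbitrary $(w,b)$ and such a pair is
\[
\big(R(\partial)(1_\Omega w)-b\big)(\ell).
\]
Therefore $\cD_0^{\pperp}=\cD_\Omega$, and consequently $\cD_\Omega^{\pperp}\subset\cD_\Omega$.

For the opposite inclusion assume \eqref{gen}, and decompose two elements $(w_j,b_{\ell_j})$ of $\cD_\Omega$ as in \eqref{dec}. By \eqref{key}, each $u_j$ is orthogonal to every $M(\partial)\ell$. The functions $1_\Omega u_j$ are $L^2$ solutions on all of $\R^d$, so $\bulk{u_1}{u_2}_\Omega=0$ by \eqref{iso}. Thus
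\[
\bulk{w_1}{w_2}_\Omega=\bulk{M(\partial)\ell_1}{M(\partial)\ell_2}_\Omega=\langle b_{\ell_1},b_{\ell_2}\rangle_\partial ,
\]
which means that $\cD_\Omega\subset\cD_\Omega^{\pperp}$. If \eqref{gen} fails, then the solutions in \eqref{noniso} give elements $(u_j,0)$ of $\cD_\Omega$ that are not orthogonal.

Finally, the construction involves no choice. Assume \eqref{gen}, and let $\ell\mapsto b'_\ell$ be a linear map onto a space $\cB'$ with a nondegenerate symmetric form. Suppose that all pairs $(M(\partial)\ell,b'_\ell)$ lie in a Dirac structure $\cD'\subset\cC_\Omega\times\cB'$, for the form analogous to \eqref{total}. Then $\langle b'_{\ell_1},b'_{\ell_2}\rangle=\langle b_{\ell_1},b_{\ell_2}\rangle_\partial$. By nondegeneracy, $b'_\ell=0$ if and only if $b_\ell=0$, so we may identify $\cB'$ with $\cB_\Omega$. Now $\cD'=(\cD')^{\pperp}\subset\cD_0^{\pperp}=\cD_\Omega$, and taking companions gives equality. We have proved the main result.

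\begin{proposition}\label{prop:main}
Let $F,E$ be $p\times m$ polynomial matrices in $d$ variables satisfying \eqref{skew}, and let $\Omega\subset\R^d$ be any open set. Then $\cD_\Omega$ is a Dirac structure with respect to \eqref{total} if and only if $[F\ E]$ has generic rank $m$.

In that case it is unique in the following sense. If $\ell\mapsto b'_\ell$ is a linear map onto a space $\cB'$ with a nondegenerate symmetric form, and $\cD'\subset\cC_\Omega\times\cB'$ is a Dirac structure containing all $(M(\partial)\ell,b'_\ell)$, then $b_\ell\mapsto b'_\ell$ is a form-preserving isomorphism that carries $\cD_\Omega$ onto $\cD'$.
\end{proposition}

If $\Omega$ has a Lipschitz boundary, with outer normal $\nu$, the boundary form is a surface integral. The matrix $\Phi(\zeta,\eta)=M(\zeta)^\top QM(\eta)$ satisfies $\Phi(-s,s)=0$ by \eqref{skew}. So \eqref{fac} and the divergence theorem give
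\begin{equation}\label{surface}
\langle b_{\ell_1},b_{\ell_2}\rangle_\partial=\int_{\partial\Omega}\big(Z(\partial)\ell_1\big)^\top\Big(\sum_{j=1}^d\nu_j\Sigma_j\Big)Z(\partial)\ell_2\,dS .
\end{equation}

\begin{example}[Interval]\label{ex:interval}
Let $\Omega=(\alpha,\beta)$ be bounded, and take a minimal factorization with $\Sigma$ of size $n$. The derivatives of $\ell$ at $\alpha$ and $\beta$ can be prescribed freely, so the vectors $b(\alpha)=Z(\partial)\ell(\alpha)$ and $b(\beta)=Z(\partial)\ell(\beta)$ range over all of $\R^n\times\R^n$. By \eqref{surface}, this identifies $\cB_\Omega$ with $\R^{2n}$, equipped with the form
\[
b_1(\beta)^\top\Sigma b_2(\beta)-b_1(\alpha)^\top\Sigma b_2(\alpha).
\]
These are the boundary variables of \citet{SM}.
\end{example}

\begin{example}[Kirchhoff's laws]
For $\operatorname{div}f=0$, $\operatorname{curl}e=0$ in $\R^3$ we have $m=3$ and $p=4$. With $\ell=(\phi,a)$, the latent variable representation is $f=\operatorname{curl}a$, $e=-\operatorname{grad}\phi$. Condition \eqref{gen} holds, while \eqref{full} fails at $s=0$. On a Lipschitz domain, $b=-(\nu\cdot f,\nu\times e)\,dS$, and the boundary form is $-\int_{\partial\Omega}(\phi_1\,\nu\cdot f_2+\phi_2\,\nu\cdot f_1)\,dS$.
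\end{example}

\begin{example}[Corners]
For $f=\partial_1\partial_2\partial_3e$ on a cube, the solution $(f,e)=(0,1)$ has $b=-\partial_1\partial_2\partial_31_\Omega$. This is a signed sum of point masses at the eight corners. Contributions of this kind are included in $\cB_\Omega$ automatically.
\end{example}

\subsection{The pointwise rank condition}\label{sec:rank}

Condition \eqref{full} was not needed for the Dirac property. We show now that it decides whether all solutions are admissible. Assume \eqref{gen}.

If \eqref{full} holds, then $R$ and $M$ have constant rank, and $\ker R(s)=\im M(s)$ for every $s\in\C^d$. By (F1) there are polynomial matrices $K,X$ with $RKR=R$ and $MXM=M$. At each $s$ the range of $I-KR$ lies in $\ker R=\im M$, on which $MX$ is the identity. With $L=X(I-KR)$ we obtain
\begin{equation}\label{hom}
ML+KR=I_{2m}.
\end{equation}
In turn, \eqref{hom} implies that every smooth solution on any open set equals $M(\partial)\ell$ with $\ell=L(\partial)w$, and is therefore admissible.

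For the converse, suppose that all smooth solutions are admissible on every bounded domain with smooth boundary. We allow complex-valued functions and extend all forms bilinearly. Fix $\zeta\in\C^d$, $v\in\ker R(\zeta)$ and $v'\in\ker R(-\zeta)$. We will prove that
\begin{equation}\label{goal}
v'^\top Qv=0 .
\end{equation}
This suffices for \eqref{full}. Indeed, the dimensions of the two kernels then add up to at most $2m$, and each of them is at least $m$.

The hypothesis has two consequences. First, every smooth solution $u$ with compact support satisfies
\begin{equation}\label{orth}
\int_{\R^d}\exp(-\zeta\cdot z)\,v'^\top Qu(z)\,dz=0 .
\end{equation}
To see this, let $\Omega$ be an open ball containing the support of $u$. Then $(u,0)\in\cD_\Omega$, the solution $\exp(-\zeta\cdot z)v'$ is admissible, and Proposition~\ref{prop:main} applies.

Second, solutions can be extended: \emph{if a smooth function $g$ solves \eqref{eq} near a compact set $A$, then some $L^2$ solution $\tilde g$ on $\R^d$ equals $g$ near $A$.} To see this, cover $A$ by finitely many bounded smooth domains $\Omega_i$ with disjoint closures, on which $g$ is a solution. Write $g=M(\partial)\ell_i+u_i$ on $\Omega_i$ as in \eqref{dec}. After multiplication by a cutoff function, $\ell_i$ vanishes on the other domains. Then $\tilde g=\sum_i(M(\partial)\ell_i+1_{\Omega_i}u_i)$ is as required.

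We now remove the solution $\exp(\zeta\cdot z)v$ piece by piece, in the way one decomposes a section of a soft sheaf. Call $w$ \emph{quasiperiodic} if $\exp(-\zeta\cdot z)w(z)$ is $\Z^d$-periodic, and in that case put
\[
\mu(w)=\int_{[0,1]^d}\exp(-\zeta\cdot z)\,v'^\top Qw(z)\,dz .
\]
Cover $[0,1]^d$ by closed balls $B_1,\dots,B_N$ of radius $1/8$. Let $C_0=\emptyset$ and $C_j=(B_1\cup\dots\cup B_j)+\Z^d$. We construct smooth quasiperiodic solutions $w_j$ on $\R^d$ such that
\[
w_j=0\ \text{ near }C_j,\qquad \mu(w_j)=v'^\top Qv .
\]
Start with $w_0=\exp(\zeta\cdot z)v$. Given $w_j$, put $B=B_{j+1}$ and let $B'$ be the concentric closed ball of radius $1/4$. Choose a test function $\chi$ supported in the interior of $B'$ and equal to $1$ near $B$. The function $g=\chi w_j$ equals $w_j$ near $B$ and vanishes near $\partial B'\cup C_j$. Hence it is a solution near the compact set
\[
A=B\cup\partial B'\cup(C_j\cap B'),
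\]
and it has an extension $\tilde g$. Let $\varphi$ be a scalar test function with $\int\exp(-\zeta\cdot z)\varphi\,dz=1$, supported in a sufficiently small ball about the origin. Then $\varphi*w_j$ is a quasiperiodic solution that still vanishes near $C_j$, and $\mu(\varphi*w_j)=\mu(w_j)$. Moreover, the smooth solution $\varphi*\tilde g$ equals $\varphi*w_j$ near $B$ and vanishes near $\partial B'\cup(C_j\cap B')$. It follows that
\[
u=1_{B'}\,(\varphi*\tilde g)
\]
is a smooth solution with compact support that vanishes near $C_j$. Define
\[
w_{j+1}(z)=(\varphi*w_j)(z)-\sum_{k\in\Z^d}\exp(\zeta\cdot k)\,u(z-k).
\]
This is a smooth quasiperiodic solution. It vanishes near $C_{j+1}$, since the integer translates of $B'$ are disjoint. The value of $\mu$ on the sum is the integral in \eqref{orth}, so $\mu(w_{j+1})=\mu(w_j)$. This completes the induction. As $C_N=\R^d$, we have $w_N=0$, and \eqref{goal} follows. In summary:

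\begin{proposition}\label{prop:all}
Under \eqref{skew} and \eqref{gen}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rank[F(s)\ E(s)]=m$ for all $s\in\C^d$.
\item[(ii)] There are polynomial matrices $K,L$ satisfying \eqref{hom}.
\item[(iii)] On every open set, every smooth solution is admissible.
\item[(iv)] On every bounded domain with smooth boundary, every smooth solution is admissible.
\end{enumerate}
If they hold, then $\cD_\Omega$ consists of the pairs $(M(\partial)\ell,b_\ell)$, and one may take $\ell=L(\partial)w$. In particular, the integrand in \eqref{surface} can then be expressed through $f$, $e$ and their derivatives.
\end{proposition}

Propositions~\ref{prop:main} and~\ref{prop:all}, read in the setting of Example~\ref{ex:interval}, give the theorem of \citet{SM}. For other relations between the rank of a symbol and the existence of potentials, see \citet{HNR}.

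\begin{remark}
For square pairs that satisfy \eqref{gen} but not \eqref{full}, with $d\ge2$, some solutions have to be excluded whatever boundary variables are used. Choose $\zeta$ and $c\neq0$ with $R(\zeta)^\top c=0$. Then $\ell_0=\exp(-\zeta\cdot z)c$ satisfies $M(\partial)\ell_0=0$. Let $\Omega=\{1<|z|<2\}$, and let $\chi$ be a test function supported in $|z|<2$ and equal to $1$ near $|z|\le1$. The solution $u=M(\partial)(\chi\ell_0)$ has compact support in $\Omega$. Take a test function $\rho$ supported in $|z|<1$ with $\int\rho^\top\ell_0\ne0$. The rows of $R$ are independent, so (F2) provides a smooth $w$ with $R(\partial)w=\rho$. Then $w$ is a solution on $\Omega$, and
\[
\bulk{w}{u}_\Omega=\int\rho^\top\ell_0\,dz\neq0,
\]
although $u$ vanishes near $\partial\Omega$. Suitable real or imaginary parts give real solutions with the same property.
\end{remark}

\subsection{Boundary flows and efforts}\label{sec:L2}

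Assume \eqref{gen}. We pass to $L^2(\Omega,\R^{2m})$, with inner product $(\cdot,\cdot)$. Let $\cW$ be the closure of the set of all $M(\partial)\ell$, and put
\[
\cW_0=\{w\in L^2(\Omega,\R^{2m})\mid R(\partial)(1_\Omega w)=0\}.
\]
By \eqref{key}, $\cW_0=\cW^{\pperp}=(Q\cW)^\perp$. By \eqref{iso}, $\cW_0\subset\cW_0^{\pperp}=\cW$. In view of \eqref{dec}, $\cW$ is therefore the closure of the set of admissible solutions.

The orthogonal complement of $\cW_0$ in $\cW$ is $\cN=\cW\cap Q\cW$. It is invariant under $Q$, so it is the orthogonal sum of the spaces $\cN_\pm=\{w\in\cW\mid Qw=\pm w\}$. If $n_{j\pm}$ is the orthogonal projection of $w_j\in\cW$ onto $\cN_\pm$, then
\begin{equation}\label{scat}
\bulk{w_1}{w_2}_\Omega=(n_{1+},n_{2+})-(n_{1-},n_{2-}).
\end{equation}
We claim that \emph{$\dim\cN_+=\dim\cN_-$ whenever $\Omega$ is a bounded domain}.

Let $d=1$. Sending $b_\ell$ to the projection of $M(\partial)\ell$ embeds $\cB_\Omega$ densely in $\cN$ and preserves the forms. By Example~\ref{ex:interval}, $\cB_\Omega$ is finite-dimensional with form $\diag(\Sigma,-\Sigma)$, and the claim follows.

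Let $d\geq2$. Choose $R'=[F'\ E']$ whose rows generate all polynomial rows annihilating $M$. It has generic rank $m$. Since $\Omega$ is bounded, (F2) shows that every smooth solution of $R'(\partial)w=0$ on $\R^d$ restricts to an element of $\cW$. Put $R_\pm=F'\pm E'$ and $y_\pm=(f\pm e)/2$. Then
\[
R'w=R_+y_++R_-y_-,\qquad \bar w^\top Qw=2\big(|y_+|^2-|y_-|^2\big).
\]
For almost all $\xi$ we have $\ker R'(i\xi)=\im M(i\xi)$, and $|y_+|=|y_-|$ on this space. Hence both $R_\pm(i\xi)$ are injective, and $R_+$, $R_-$ and $R'$ have the same column space over $\R(s)$. Thus
\[
R_-=-R_+T
\]
for an invertible rational $m\times m$ matrix $T$. The kernel of $R'$ over $\R(s)$ is given by $y_+=Ty_-$, and $T(i\xi)$ is unitary for almost all $\xi$.

If $T$ is constant, then it is orthogonal, and every $M(\partial)\ell$ satisfies $y_+=Ty_-$ pointwise. The pairing then vanishes on $\cW$, so $\cN_+=\cN_-=0$.

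If $T$ is not constant, then it is not polynomial, because a polynomial that is bounded on $i\R^d$ is constant. Let $q$ be an irreducible factor of the reduced denominator of an entry of $T$. By Cramer's rule, $\Delta T$ is polynomial for every $m\times m$ minor $\Delta$ of $R_+$. So $q$ divides all these minors. Since $d\ge2$, the polynomial $q$ has infinitely many complex zeros $\zeta$, and for each of them there is $v\ne0$ with $R_+(\zeta)v=0$. The functions $\exp(\zeta\cdot z)(v,v)$ solve $R'(\partial)w=0$ and are linearly independent on $\Omega$. Their real and imaginary parts lie in $\cN_+$, which is thus infinite-dimensional. The same argument, applied to $T^{-1}$, $R_-$ and $(v,-v)$, shows that $\cN_-$ is infinite-dimensional. Both spaces are separable, so the claim is proved.

Put $\cU=\cN_+$, choose an isometry $U$ of $\cN_-$ onto $\cU$, and define
\[
f_\delta=\tfrac1{\sqrt2}(n_++Un_-),\qquad e_\delta=\tfrac1{\sqrt2}(n_+-Un_-).
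\]
The map $w\mapsto(f_\delta,e_\delta)$ is onto $\cU\times\cU$ and has kernel $\cW_0$. By \eqref{scat}, the form
\begin{equation}\label{L2form}
\bulk{w_1}{w_2}_\Omega-(e_{\delta1},f_{\delta2})-(e_{\delta2},f_{\delta1})
\end{equation}
vanishes on its graph. Conversely, let $(w,f_\delta,e_\delta)$ be orthogonal to the graph, and choose $w'\in\cW$ with image $(f_\delta,e_\delta)$. Then $w-w'\in\cW^{\pperp}=\cW_0$, so $(w,f_\delta,e_\delta)$ belongs to the graph. This proves the following.

\begin{proposition}\label{prop:L2}
Assume \eqref{skew} and \eqref{gen}, and let $\Omega\subset\R^d$ be any bounded domain. Let $\cW$ be the $L^2$ closure of the set of admissible solutions. There are a real Hilbert space $\cU$ and a bounded linear map $w\mapsto(f_\delta,e_\delta)$ of $\cW$ onto $\cU\times\cU$ whose graph is a Dirac structure in $L^2(\Omega,\R^{2m})\times\cU\times\cU$ with respect to \eqref{L2form}. The pair $(f_\delta,e_\delta)$ and the boundary distribution $R(\partial)(1_\Omega w)$ determine each other, and
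\[
\int_\Omega e^\top f\,dz=(e_\delta,f_\delta).
\]
\end{proposition}

\begin{remark}
Boundedness cannot be omitted: for $f=\frac{d}{dz}e$ on a half-line, $\cN$ has dimension one. The splitting into $f_\delta$ and $e_\delta$ is in general nonlocal along the boundary, just as the variables of \citet{LZM} combine the two ends of an interval. We do not assert that $\cW$ contains every distributional $L^2$ solution.
\end{remark}

\subsection{Pointwise boundary variables}

On an interval, the boundary variables are unconstrained values of a differential operator, paired by a constant invertible matrix. We show that in higher dimensions this is no longer always possible.

Let $\Omega=\{z_d<0\}$ with $d\geq2$, and write $z=(z',z_d)$. By \emph{pointwise boundary variables} we mean an $n\times p$ polynomial matrix $Y$ and a constant invertible symmetric matrix $\Sigma$ such that
\begin{equation}\label{pointwise}
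\langle b_{\ell_1},b_{\ell_2}\rangle_\partial=\int_{\partial\Omega}(Y(\partial)\ell_1)^\top\Sigma\,Y(\partial)\ell_2\,dz',
\end{equation}
and such that the traces of $Y(\partial)\ell$ are dense in $L^2(\partial\Omega,\R^n)$. The density requirement is the counterpart of minimality.

Let $\gamma\ell$ be the column of the traces of $\ell,\partial_d\ell,\partial_d^2\ell,\dots$, up to a sufficiently high order. It ranges over all test functions on $\R^{d-1}$ of the appropriate size. Let $H(s')$ be the coefficient matrix of $\Pi_d((-s',\zeta_d),(s',\eta_d))$ with respect to $\zeta_d,\eta_d$. Then $H=H^*$, and tangential integration by parts in \eqref{surface} gives
\[
\langle b_{\ell_1},b_{\ell_2}\rangle_\partial=\int_{\R^{d-1}}(\gamma\ell_1)^\top H(\partial')\gamma\ell_2\,dz' .
\]
Write the trace of $Y(\partial)\ell$ as $\widetilde Y(\partial')\gamma\ell$. Then \eqref{pointwise} means that $H=\widetilde Y^*\Sigma\widetilde Y$. By Fourier transformation, the traces are dense exactly when $\widetilde Y$ has generic rank $n$. In that case Sylvester's law shows that, for almost all $\xi'$, the matrix $H(i\xi')$ has as many positive and as many negative eigenvalues as $\Sigma$.

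Conversely, let $d=2$, and suppose that the inertia of $H(i\xi')$ is constant almost everywhere. The kernel of $H$ is a free direct summand over the principal ideal domain $\R[s']$. Hence $V^*HV=\diag(H_0,0)$ for some unimodular $V$, with $\det H_0\not\equiv0$. By (F3), $H_0=Y_0^*\Sigma Y_0$, and $\widetilde Y=[Y_0\ 0]V^{-1}$ has the required properties.

\begin{proposition}\label{prop:pointwise}
Assume \eqref{skew}. Pointwise boundary variables on a half-space can exist only if $H(i\xi')$ has the same inertia for almost all $\xi'\in\R^{d-1}$. For $d=2$ this condition is also sufficient.
\end{proposition}

For example, $f=(1+\partial_1^2)\partial_2e$ satisfies \eqref{skew} and \eqref{full}, but $H(i\xi_1)=1-\xi_1^2$ changes sign. This relation has no pointwise boundary variables on $\{z_2<0\}$, while Proposition~\ref{prop:main} applies to it.

\subsection{Differential operator effort constraints}

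\citet{SM} conjecture that, for $d=1$, the solutions of every pair satisfying \eqref{skew} and \eqref{full} can be described as the pairs $(f,e)$ with
\begin{equation}\label{constraint}
f=J(\partial)e+G^*(\partial)\lambda\ \text{ for some }\lambda,\qquad G(\partial)e=0,
\end{equation}
where $J=-J^*$ and $G$ are polynomial matrices. We determine when this is so, for any $d$, assuming \eqref{full}. The argument is the same whether one uses smooth functions on $\R^d$ or test functions.

Suppose that \eqref{constraint} describes the solutions. If $(f,e)$ is a solution, then so is $(f-J(\partial)e,0)$. Applying this to $M(\partial)\ell$ gives $R\pi M=0$, where
\[
\pi=\begin{bmatrix}I&-J\\0&0\end{bmatrix}.
\]
Hence $\pi(s)$ restricts to a projection of $\ker R(s)=\im M(s)$ onto $\ker F(s)\times\{0\}$. By \eqref{hom}, $M(s)L(s)$ is a projection onto $\ker R(s)$. So $\pi ML$ is a polynomial idempotent whose trace at $s$ equals $\dim\ker F(s)$. A polynomial with integer values on $\C^d$ is constant, and therefore $F$ has constant rank.

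Conversely, let $F$ have constant rank. By (F1), choose $X$ with $F^*XF^*=F^*$, and put
\[
G=I-F^*X,\qquad J=X^*FE^*X .
\]
Using \eqref{skew} and $FX^*F=F$, we find
\[
J^*=-J,\qquad GF^*=0,\qquad FG^*=0,\qquad FJ=FE^*X=-E(I-G).
\]
Omitting the argument $\partial$, we thus have $Ff+Ee=F(f-Je)$ whenever $Ge=0$. Hence \eqref{constraint} implies \eqref{eq}. In the other direction, a solution of \eqref{eq} has $e=F^*\ell$ by \eqref{hom}. So $Ge=0$ and $F(f-Je)=0$. Since $G^*=I-X^*F$, we get \eqref{constraint} with $\lambda=f-Je$.

\begin{proposition}\label{prop:constraint}
A pair satisfying \eqref{skew} and \eqref{full} has a representation \eqref{constraint} if and only if $\rank F(s)$ is constant on $\C^d$.
\end{proposition}

In particular, the conjecture is false. For $d=m=1$, the pair $F(s)=s$, $E(s)=1-s^2$ satisfies \eqref{skew} and \eqref{full}. It has no representation \eqref{constraint}, even after flows and efforts are exchanged.

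\section{Differential operator Lagrangian subspaces}

Let now $w=(x,e)$ and $R=[P^\top\ S^\top]$, with $m\times p$ polynomial matrices $P,S$, and take
\[
Q=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.
\]
With $M=Q^{-1}R^*$ as before, the condition $RM=0$ becomes
\begin{equation}\label{sym}
P^*S=S^*P .
\end{equation}
Identity \eqref{key} is unchanged, and the last member of \eqref{bform} changes sign. The forms \eqref{bform} and \eqref{total}, and the matrices $\Sigma_j$, are now skew-symmetric. The proofs of Propositions~\ref{prop:main} and~\ref{prop:all} use only that $Q$ is invertible and that orthogonality is a symmetric relation, so they remain valid.

The splitting in Section~\ref{sec:L2} becomes simpler. The space $\cN=\cW\cap Q\cW$ is again invariant under $Q$. Since $Q$ is orthogonal and $Q^2=-I$, it makes $\cN$ a complex Hilbert space. Let $\cU$ be the closed real span of a complex orthonormal basis. The projection of $w\in\cW$ onto $\cN$ can be written uniquely as $x_\delta-Qe_\delta$ with $x_\delta,e_\delta\in\cU$. Then the form
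\begin{equation}\label{lag}
\bulk{w_1}{w_2}_\Omega-(x_{\delta1},e_{\delta2})+(e_{\delta1},x_{\delta2})
\end{equation}
vanishes on the graph of $w\mapsto(x_\delta,e_\delta)$. Maximality follows as for Proposition~\ref{prop:L2}. No comparison of dimensions is needed, so $\Omega$ may be unbounded.

\begin{proposition}
Let $P,S$ satisfy \eqref{sym}, and let $\Omega\subset\R^d$ be open. The subspace \eqref{D} is Lagrangian, that is, equal to its orthogonal companion for \eqref{total}, if and only if $R$ has generic rank $m$. In that case the equivalences of Proposition~\ref{prop:all} hold, and the graph of $w\mapsto(x_\delta,e_\delta)$ over $\cW$ is a Lagrangian subspace of $L^2(\Omega,\R^{2m})\times\cU\times\cU$ with respect to \eqref{lag}.
\end{proposition}

\section{Conclusions}

Every pair of constant coefficient differential operators that defines a Dirac structure on $\R^d$ also defines one, with canonical boundary variables, on every open subset. The rank condition at all complex points is needed exactly to make all smooth solutions admissible on all domains. After closure in $L^2$, boundary flows and efforts exist on every bounded domain. Pointwise boundary variables and representations by effort constraints require additional conditions, which were determined on the half-plane and under the pointwise rank condition, respectively. The proofs rely on constant coefficients, and the case of variable coefficients is not addressed here.

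\begin{thebibliography}{99}

\bibitem[Andreotti et~al.(1976)]{AHLM}
A. Andreotti, C.D. Hill, S. {\L}ojasiewicz and B. MacKichan. Complexes of differential operators. The Mayer--Vietoris sequence. \emph{Invent. Math.} 35, 43--86, 1976.

\bibitem[Bendimerad-Hohl et~al.(2024)]{BHLM}
A. Bendimerad-Hohl, G. Haine, L. Lef\`evre and D. Matignon. Stokes-Lagrange and Stokes-Dirac representations of $N$-dimensional port-Hamiltonian systems for modelling and control. arXiv:2412.04499, 2024.

\bibitem[Brugnoli et~al.(2023)]{BHM}
A. Brugnoli, G. Haine and D. Matignon. Stokes-Dirac structures for distributed parameter port-Hamiltonian systems: an analytical viewpoint. arXiv:2302.08816, 2023.

\bibitem[Carpentier et~al.(2012)]{CDK}
S. Carpentier, A. De Sole and V.G. Kac. Rational matrix pseudodifferential operators. arXiv:1206.4165, 2012.

\bibitem[Fischer and Reis(2026)]{FR}
A. Fischer and T. Reis. Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces. arXiv:2611.06080, 2026.

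\bibitem[Gernandt et~al.(2025)]{GPPS}
H. Gernandt, F. Philipp, T. Preuster and M. Schaller. Extension theory via boundary triplets for infinite-dimensional implicit port-Hamiltonian systems. arXiv:2503.17874, 2025.

\bibitem[H\"ark\"onen et~al.(2021)]{HNR}
M. H\"ark\"onen, L. Nicklasson and B. Rai\c{t}\u{a}. Syzygies, constant rank, and beyond. arXiv:2112.12663, 2021.

\bibitem[H\"ormander(1990)]{Hormander}
L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland, 1990.

\bibitem[Kurula et~al.(2010)]{KZSB}
M. Kurula, H. Zwart, A.J. van der Schaft and J. Behrndt. Dirac structures and their composition on Hilbert spaces. \emph{J. Math. Anal. Appl.} 372, 402--422, 2010.

\bibitem[Le Gorrec et~al.(2005)]{LZM}
Y. Le Gorrec, H. Zwart and B. Maschke. Dirac structures and boundary control systems associated with skew-symmetric differential operators. \emph{SIAM J. Control Optim.} 44, 1864--1892, 2005.

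\bibitem[Maschke and van der Schaft(2023)]{MS23}
B. Maschke and A.J. van der Schaft. Linear boundary port-Hamiltonian systems with implicitly defined energy. arXiv:2305.13772, 2023.

\bibitem[Pillai and Willems(2002)]{PW}
H.K. Pillai and J.C. Willems. Lossless and dissipative distributed systems. \emph{SIAM J. Control Optim.} 40, 1406--1430, 2002.

\bibitem[Ponce et~al.(2023)]{Ponce}
C. Ponce, Y. Wu, Y. Le Gorrec and H. Ramirez. Port-Hamiltonian modeling of multidimensional flexible mechanical structures defined by linear elastic relations. arXiv:2311.03796, 2023.

\bibitem[Ran and Rodman(1994)]{RR}
A.C.M. Ran and L. Rodman. Factorization of matrix polynomials with symmetries. \emph{SIAM J. Matrix Anal. Appl.} 15, 845--864, 1994.

\bibitem[Skrepek(2019)]{Skrepek}
N. Skrepek. Well-posedness of linear first order port-Hamiltonian systems on multidimensional spatial domains. arXiv:1910.09847, 2019.

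\bibitem[van der Schaft and Maschke(2002)]{JGP}
A.J. van der Schaft and B. Maschke. Hamiltonian formulation of distributed-parameter systems with boundary energy flow. \emph{J. Geom. Phys.} 42, 166--194, 2002.

\bibitem[van der Schaft and Maschke(2021)]{SM}
A.J. van der Schaft and B. Maschke. Differential operator Dirac structures. arXiv:2105.01343, 2021.

\bibitem[van der Schaft and Rapisarda(2011)]{SR}
A.J. van der Schaft and P. Rapisarda. State maps from integration by parts. \emph{SIAM J. Control Optim.} 49, 2415--2439, 2011.

\bibitem[Willems and Trentelman(1998)]{WT}
J.C. Willems and H.L. Trentelman. On quadratic differential forms. \emph{SIAM J. Control Optim.} 36, 1703--1749, 1998.

\bibitem[Yakubovich(1970)]{Yakubovich}
V.A. Yakubovich. Factorization of symmetric matrix polynomials. \emph{Soviet Math. Dokl.} 11, 1261--1264, 1970.

\end{thebibliography}

\end{document}
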